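# Central Approximation for the Mutual Information of CDMA and Smooth Generalized Linear Channels away from Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica formula gives the mutual information of a randomly spread code-division multiple-access (CDMA) channel with $N$ users up to $o(N)$. We determine it up to $o(1)$. The constant term is obtained by continuing the determinant of the central approximation in the number of replicas and adding two explicit terms. The result covers generalized linear channels with bounded i.i.d. inputs and a smooth noisy output that is correlated with the signal. The matrix entries are i.i.d., with all moments finite and with vanishing first and third moments. We assume that the replica symmetric potential has a unique, nondegenerate minimizer, which holds on an open set of loads of full measure. Under the same assumptions we prove a central limit theorem for the joint empirical distribution of the input and of posterior samples.

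## I. Introduction

A recurring problem in information theory and statistical physics is to evaluate the mutual information $I_N=I(X;Y\mid S)$ of the channel
$$Y_\mu\sim p(\cdot\mid z_\mu),\qquad z_\mu=\frac1{\sqrt N}\sum_{i=1}^NS_{\mu i}X_i,\qquad \mu=1,\dots,M .$$
The inputs $X_i$ are i.i.d., the random matrix $S$ is known to the receiver, and we call $\alpha=M/N$ the load. Additive Gaussian noise gives the CDMA channel. Other choices of $p$ give quantized compressed sensing and logistic regression.

The leading behavior is $I_N=NF+o(N)$. For CDMA, $F$ was predicted by Tanaka [2] and Guo and Verdú [3]. The prediction was shown to be an upper bound in [4] and exact in [5], [6]. General channels were treated in [7]. Our purpose is to derive the constant $c$ in
$$I_N=NF+c+o(1).\tag{1}$$

Mori and Tanaka [1] used the central approximation to express the constant factor in the integer moments of dense partition functions as a determinant. They proposed to obtain quenched corrections, and a central limit theorem, by continuing it in the number of replicas. That continuation is heuristic. We prove such formulas for the channels above.

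For example, take CDMA with noise variance $\sigma_0^2$ and limiting minimum mean-square error $e$. Let $\kappa_2,\kappa_4$ be the posterior cumulants of one input observed at signal-to-noise ratio (SNR) $\alpha/(\sigma_0^2+e)$. Put $\beta=\alpha/(\sigma_0^2+e)^2$ and $\lambda=\beta\,\mathbb E\kappa_2^2$. Under the assumptions in the abstract,
$$c=\frac12\log\Big(1-\lambda+\frac\beta2\mathbb E\kappa_4\Big)-\frac14\log(1-\lambda)-\frac{\beta(\mathbb E\kappa_4+\operatorname{Var}\kappa_2)}{4(1-\lambda)}-\frac\lambda4(\mathbb ES_{11}^4-3).\tag{2}$$
This includes binary inputs with binary signatures.

To our knowledge, (1) was previously available in this setting only for Gaussian inputs and Gaussian noise, through random matrix theory [8]. The closest earlier theorem is that of El Alaoui, Krzakala and Jordan [9], who found the constant term for the spiked Wigner model. For the Sherrington–Kirkpatrick model, overlap fluctuations are known throughout the strict de Almeida–Thouless region [11].

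We use Talagrand's cavity method [10] and the adaptive interpolation of Barbier and Macris [12]. Two further ingredients remove the need for a high-temperature or log-concavity assumption. The first derives concentration of the overlap, with superpolynomially small tails, from a strong converse for estimation. The second shows that nondegeneracy of the scalar potential controls every block of the replica Hessian. A related fact for the TAP free energy of the linear model appears in [13].

We make no claim at phase transitions, for noiseless channels, or for sign-invariant channels such as phase retrieval.

## II. Notation and Useful Equations

The inputs are bounded and not constant, and $\rho=\mathbb EX_1^2$. The entries of $S$ are i.i.d. and centered, with variance one and all moments finite. The density $p(y|z)$ is positive and smooth in $z$. With $\ell_j=\partial_z^jp/p$, we assume:

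- **(C1)** $\sup_z\int|\ell_j|^r\,p\,dy<\infty$ for all $j,r$.
- **(C2)** $\int p(y|z)^2/p(y|z')\,dy\le\exp\{C(z-z')^2\}$.
- **(C3)** $\mathbb E[z\mid Y]$ is not identically zero when $z\sim\mathcal N(0,\rho)$.

Additive Gaussian noise, its nontrivial quantizations by intervals, and the logistic channel satisfy all three.

An event is *negligible* if its probability is $O(N^{-D})$ for every $D$. We write $V\prec\delta$, or $V=O_\prec(\delta)$, if $\{|V|>N^\epsilon\delta\}$ is negligible for every $\epsilon>0$. For the variables below, this is equivalent to $\|V\|_r=O(N^\epsilon\delta)$ for all $r,\epsilon$. Estimates are uniform in the interpolation parameters.

### A. Sums over a real number of replicas

Suppose $f(a)$ is constant for $a>n$. For real $k$, define
$$\sum\nolimits^{(k)}_af(a)=\sum_{a\le n}f(a)+(k-n)f(n+1).\tag{3}$$
This does not depend on the choice of $n$. It can be iterated on functions of several labels that are invariant under permutations fixing finitely many labels. The result is a polynomial in $k$, equal to the ordinary sum for large integers $k$.

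**An unmarked sum over replica labels means $k=1$**, and $\sum'$ means $\partial_k\sum^{(k)}$ at $k=1$.

A *kernel* is an array $K_{ab,cd}$ that is symmetric within each pair and invariant under relabeling. It acts by $(K\Delta)_{ab}=\frac12\sum^{(k)}_{c,d}K_{ab,cd}\Delta_{cd}$. Products are defined accordingly, and $\operatorname{tr}_kK=\frac12\sum^{(k)}_{a,b}K_{ab,ab}$. If $K_{ab,cd}=K_{cd,ab}$, we name the entries
$$(A_1,A_0,B_1,B_0,P,Q,R)=(K_{11,11},K_{11,22},K_{11,12},K_{11,23},K_{12,12},K_{12,13},K_{12,34}).$$
The following decomposition goes back to [14].

**Lemma 1 (Blocks).** *For each real $k$, kernels form an associative algebra with unit. There are homomorphisms $K\mapsto K_{\rm L},K_{\rm A},K_{\rm R}$, given for symmetric kernels by*
$$K_{\rm L}=\begin{pmatrix}\frac{A_1+(k-1)A_0}2&(k-1)(B_1+\frac{k-2}2B_0)\\ B_1+\frac{k-2}2B_0&P+2(k-2)Q+\frac{(k-2)(k-3)}2R\end{pmatrix},$$
$$K_{\rm A}=\begin{pmatrix}\frac{A_1-A_0}2&(k-2)(B_1-B_0)\\ \frac{B_1-B_0}2&P+(k-4)Q-(k-3)R\end{pmatrix},\qquad K_{\rm R}=P-2Q+R .$$
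*A kernel is invertible if its three blocks are. Moreover,*
$$\operatorname{tr}_kK=\operatorname{tr}K_{\rm L}+(k-1)\operatorname{tr}K_{\rm A}+\tfrac{k(k-3)}2K_{\rm R}.$$

*Proof.* For an integer $k\ge4$, symmetric $k\times k$ matrices split into three invariant subspaces:

- those with constant diagonal and constant off-diagonal entries;
- those with $\Delta_{aa}=v_a$ and $\Delta_{ab}=v'_a+v'_b$, where $v$ and $v'$ have zero sum;
- those with zero diagonal and zero row sums.

Restriction gives the blocks and identifies the algebra with $M_2\oplus M_2\oplus\mathbb R$. Left multiplication by $K$ therefore has determinant $(\det K_{\rm L})^2(\det K_{\rm A})^2K_{\rm R}$. All these identities are polynomial in $k$, so they hold for real $k$. ∎

When its three factors are positive, we set
$$\det\nolimits_kK=\det K_{\rm L}\,(\det K_{\rm A})^{k-1}K_{\rm R}^{k(k-3)/2}.$$

### B. Interpolating models

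Fix $e\in[0,\rho]$ and put $q=\rho-e$. We consider models with $O(N)$ rows $Y_\mu\sim p(\cdot|z_\mu)$, where
$$z_\mu=\sqrt{\frac{\sigma_\mu}N}\sum_i\sqrt{\tau_i}\,S_{\mu i}x_i+\sqrt{1-\sigma_\mu}\,(\omega_\mu+\sqrt e\,w_\mu),\qquad\sigma_\mu,\tau_i\in[0,1].$$
Here $\omega_\mu\sim\mathcal N(0,q)$ is known and $w_\mu\sim\mathcal N(0,1)$ is hidden. Each $x_i$ is also observed through a Gaussian side channel of SNR $s_i$.

Replica $1$ is the true value of $(x,w)$. Replicas $2,3,\dots$ are independent posterior samples, and $\nu$ is the overall expectation. The replicas are exchangeable given the data. Put
$$\Delta_{ab}=\frac1N\sum_ix_i^ax_i^b-q-e\,\delta_{ab},$$
and define $\Delta^\tau_{ab}$ likewise, with weights $\tau_i$ in the sum.

For a multiset $T$ of labels with multiplicities $T(a)$, let $L^\mu_T=\prod_a\ell_{T(a)}(Y_\mu|z^a_\mu)$. By exchangeability and (C1), $L^\mu_T$ has bounded moments, even given $S$.

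Let $\langle\cdot\rangle_-$ be the posterior without row $\mu$, and let $\zeta=\langle p(Y_\mu|z_\mu)\rangle_-$. At replica $1$, define
$$\xi=\log(p/\zeta),\qquad G_n=p^{-1}\partial_z^n\{p\log(p/\zeta)\},$$
with $\zeta$ held fixed in the derivative. Thus $\nu(\xi)$ is the information added by row $\mu$.

Given replica $1$ and the other observations, $\mathbb E\exp(-\xi)=1$. Jensen's inequality gives $\xi\le\langle\log\{p(Y_\mu|z^1_\mu)/p(Y_\mu|z_\mu)\}\rangle_-$. By (C2), the last logarithm exceeds $C(z^1_\mu-z_\mu)^2+u$ with probability at most $\exp(-u)$. Since $\langle\cdot\rangle_-$ does not depend on row $\mu$ of $S$, we obtain three bounds:

- $\xi$ and $G_n$ have bounded moments.
- When $\sigma_\mu=1$, their $L^r$ norms given $S$ are $O(1+\sum_iS_{\mu i}^2)$.
- When, in addition, the row is Gaussian, $|\xi|$ has a bounded exponential moment given $x^1$ and the other observations.

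**Lemma 2 (Differentiation).** *Let $f$ be a bounded function of finitely many $x^a$, possibly multiplied by factors $L$ of rows other than $\mu$. If row $\mu$ of $S$ is Gaussian, then*
$$\partial_{\sigma_\mu}\nu(fL_T^\mu)=\frac12\sum_{c,d}\nu(f\Delta^\tau_{cd}L^\mu_{Tcd}),\tag{4}$$
$$\partial^n_{\sigma_\mu}\nu(\xi)=2^{-n}\Big[\nu\big((\Delta^\tau_{11})^nG_{2n}\big)-\sum\nolimits'\nu\big(\Delta^\tau_{a_1b_1}\cdots\Delta^\tau_{a_nb_n}L^\mu_{a_1b_1\cdots a_nb_n}\big)\Big].\tag{5}$$
*The derivative $\partial_{s_i}$ inserts $\frac12\sum_{c\ne d}x_i^cx_i^d$. If $S$ is Gaussian, $\partial_{\tau_i}$ acts as the sum of (4) over all rows, with $\sigma_\mu x_i^cx_i^d/N$ in place of $\Delta^\tau_{cd}$.*

*For fixed $S$ and $\sigma=\tau=1$, formulas (4) and (5) hold for $\partial/\partial S_{\mu i}$ after replacing each pair of labels by one label $c$, each factor $\frac12\Delta^\tau_{cd}$ by $x_i^c/\sqrt N$, and $G_{2n}$ by $G_n$.*

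*Proof.* If the labels $1,\dots,j$ are in use, then
$$\nu(fL_T^\mu)=\mathbb E\int\zeta^{1-j}\Big\langle f\prod_{a\le j}\partial_z^{T(a)}p(y|z_\mu^a)\Big\rangle_-dy .$$
A derivative in $z_\mu$ either raises some $T(a)$, or acts on $\zeta^{1-j}$ and creates a new replica with coefficient $1-j$. This is (3) at $k=1$. Gaussian integration by parts gives (4) and the rule for $\tau_i$.

For (5), write $\nu(\xi)=\mathbb E\int(\langle p\log p\rangle_--\zeta\log\zeta)\,dy$. Apply the same rule to $\zeta^k$ and differentiate at $k=1$. The moment bounds above justify these operations.

Finally, Itô's formula for the posterior shows that $\partial_{s_i}$ inserts $\sum_{c<d\le j}(x_i^c-\bar x_i)(x_i^d-\bar x_i)$, where $\bar x$ is the posterior mean. Expanding gives the stated sum. ∎

The same computation applies to $\nu(G_n)$. Its derivatives carry the same factors $\Delta^\tau$ or $x_i/\sqrt N$, multiplied by polynomials in the $\ell_j$ that are at most linear in $\xi$.

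**Lemma 3 (Transfer).** *Let two models differ only in $\sigma,\tau,s$. Suppose that, given $x$, the vector $z-z'$ is centered Gaussian with $\mathbb E\|z-z'\|^2=O(1)$, and that $\sum_i|s_i-s_i'|=O(1)$. Then the two models have the same negligible events concerning $(x^1,x^2)$.*

*Proof.* By (C2) and Jensen's inequality, the likelihood ratio of the second model to the first has a bounded moment of some order $\epsilon\in(0,1)$ under $\nu'$. On two replicas, $d\nu'/d\nu$ is the product of two such ratios and the inverse ratio of the data marginals. The last factor has $\nu'$-mean one. Hence $\nu'(\mathcal E)\le u^3\nu(\mathcal E)+Cu^{-\epsilon}$ for all $u\ge1$. Take $u$ to be a large power of $N$. ∎

## III. Gaussian Matrices

### A. Asymptotic analysis

In this section $S$ is standard Gaussian. The result is expressed through two scalar channels.

The *input channel* produces $y=\gamma X_1+\sqrt\gamma\,W$, with $W\sim\mathcal N(0,1)$. Let $I_{\rm in}(\gamma)$ be its mutual information, and let $m_j=\mathbb E[X_1^j|y]$.

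The *output channel* is a row with $\sigma_\mu=0$. Let $I_{\rm out}(e)=I(z;Y|\omega)$, let $\bar p(y|\omega)$ be the density of $Y$ given $\omega$, and let $\tilde m_j=\partial^j_\omega\bar p/\bar p$. Then $\mathbb EL_T=\mathbb E\prod_a\tilde m_{T(a)}$, and $\mathbb E\tilde m_j=0$ for $j\ge1$. Put
$$v=m_2-m_1^2,\quad\tilde v=\tilde m_2-\tilde m_1^2,\quad\chi=\mathbb Ev^2,\quad\tilde\chi=\mathbb E\tilde v^2,\quad\tilde q=\mathbb E\tilde m_1^2 .$$
The computation in Lemma 2 gives the standard identities [7], [15]
$$2I_{\rm in}'=\mathbb Ev,\qquad2I_{\rm in}''=-\chi,\qquad2I_{\rm out}'=\tilde q,\qquad2I_{\rm out}''=-\tilde\chi .$$
At $e=\rho$ we have $\tilde m_1=\mathbb E[z|Y]/\rho$. Thus (C3) gives $\tilde q>0$ and $\tilde\chi\ge\tilde q^2>0$ on all of $[0,\rho]$.

The replica symmetric potential is
$$\phi(e)=I_{\rm in}\big(2\alpha I'_{\rm out}(e)\big)+\alpha\big(I_{\rm out}(e)-eI'_{\rm out}(e)\big),\qquad F=\min_{[0,\rho]}\phi .$$
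With $\gamma=\alpha\tilde q$, we have $\phi'=\frac\alpha2\tilde\chi(e-\mathbb Ev)$. Every minimizer is therefore interior and satisfies $e=\mathbb Ev$ and $q=\mathbb Em_1^2$. At a minimizer,
$$\phi''=\tfrac\alpha2\tilde\chi(1-\lambda),\qquad\lambda=\alpha\chi\tilde\chi .$$
Call a load $\alpha>0$ *regular* if the minimizer is unique and $\lambda<1$. Other local minima are allowed.

Regular loads form an open set, and this set has full measure. Indeed, a load with $\lambda=1$ is a critical value of $\gamma\mapsto\gamma/\{2I_{\rm out}'(2I_{\rm in}'(\gamma))\}$, so Sard's theorem applies. Also, wherever the locally Lipschitz function $F(\alpha)$ is differentiable, all minimizers share the value $\partial_\alpha\phi=I_{\rm out}(e)$ and hence coincide.

From now on the scalar channels are evaluated at the minimizer. Their replicas define two kernels,
$$U_{ab,cd}=\operatorname{Cov}(x^ax^b,x^cx^d),\qquad H_{ab,cd}=\mathbb EL_{abcd}-\mathbb EL_{ab}\,\mathbb EL_{cd}.$$
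The kernels $U$ and $\alpha H$ play the roles of $U'-U$ and $D^2g$ in [1]. We take $k\to1$ because the true input counts as a replica. In the output channel, put
$$\Theta=\mathbb EG_4=\mathbb E\,\partial_z^4D\big(p(\cdot|z)\,\|\,\bar p(\cdot|\omega)\big).$$

**Theorem 4 (Central approximation for the mutual information).** *Assume bounded non-constant inputs, (C1)–(C3) and Gaussian $S$. Let $M/N$ converge to a regular load, and evaluate all quantities at $\alpha=M/N$. Then, for every $\epsilon>0$,*
$$I_N=NF+c_0+O(N^{-1/2+\epsilon}),$$
$$c_0=\frac12\,\partial_k\log\det\nolimits_k(1-\alpha UH)\Big|_{k=1}+\frac\alpha8\,\Theta\operatorname{Var}(X_1^2).$$

The last term vanishes for additive Gaussian noise, and also for $\pm1$ inputs.

### B. On the stability of the replica symmetric solution

For the kernel $U$, put
$$A=A_1-A_0,\quad B=B_1-B_0,\quad u=P-3Q+2R,\quad g=B_1-\tfrac12B_0,\quad w=2Q-\tfrac32R .$$
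Tildes denote the same quantities for $H$. Note that $\tilde A_1=0$, $U_{\rm R}=\chi$ and $H_{\rm R}=\tilde\chi$.

At $k=1$, the L and R blocks of $1-tUH$ both have determinant $1-t\chi\tilde\chi$. The A block has determinant
$$D_t=1-t\big(\tfrac14A\tilde A-B\tilde B+u\tilde u\big)+\tfrac14t^2(Au+B^2)(\tilde A\tilde u+\tilde B^2).$$
Its positivity need not be assumed.

**Lemma 5 (Stability).** *If $\lambda<1$, then $D_t>0$ for $0\le t\le\alpha$.*

*Proof.* In the input channel, $\psi=y/\gamma-m_1$ is minus the logarithmic derivative of the density of $y$. Hence $\mathbb E[\psi f]=\mathbb E\,\partial_yf$. Since $\partial_ym_1=v$ and $u=\chi-\mathbb Em_1^2v$,
$$\mathbb E(\psi m_1-v)^2=q/\gamma+u .$$
This is positive, since otherwise $m_1$ times the density of $y$ would be constant, hence zero.

Let $n=\psi x-(x-m_1)^2$. The same integration by parts gives, for $f=f(x,y)$,
$$\mathbb E\operatorname{Cov}(n,f\,|\,y)=\mathbb E\operatorname{Cov}(x,\partial_yf\,|\,y).$$
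This equals $\chi+e/\gamma$ for $f=n$, and $-\chi$ for $f=\theta x^2-m_1x$. By Cauchy–Schwarz, for every real $\theta$,
$$A\theta^2-2B\theta+\chi-u=\mathbb E\operatorname{Var}(\theta x^2-m_1x\,|\,y)\ge\frac{\chi^2}{\chi+e/\gamma}.$$
Consequently $A\ge0$ and $B^2=A(u'-u)$ for some $u'$ with
$$-q/\gamma<u\le u'\le(1/\chi+\gamma/e)^{-1}.\tag{6}$$

In the output channel, integrate by parts in $\omega$, using $\tilde\psi=\omega/q-\tilde m_1$. This gives
$$\mathbb E(\tilde\psi\tilde m_1-\tilde v)^2=\tilde q/q+\tilde u,\qquad\mathbb E\,\tilde m_2(\tilde\psi\tilde m_1-\tilde v)=\tilde B .$$
Also $\mathbb E\tilde m_2^2=-\tilde A$. Thus $\tilde B^2=-\tilde A(\tilde u-\tilde u')$ for some $\tilde u'\in[-\tilde q/q,\tilde u]$. Since $\tilde v=(\operatorname{Var}(z|Y,\omega)-e)/e^2\ge-1/e$, we have $\tilde u\le\tilde\chi+\tilde q/e$. As $\lambda<1$,
$$-\gamma/q\le t\tilde u'\le t\tilde u<1/\chi+\gamma/e .\tag{7}$$

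By (6) and (7), all four products $tu\tilde u$, $tu'\tilde u$, $tu\tilde u'$, $tu'\tilde u'$ are less than one. With $r=\frac12(-tA\tilde A)^{1/2}$,
$$D_t\ge(1-tu\tilde u)-2r\sqrt{t(u'-u)(\tilde u-\tilde u')}+r^2(1-tu'\tilde u').$$
This quadratic in $r$ is positive, because
$$(1-tu\tilde u)(1-tu'\tilde u')-t(u'-u)(\tilde u-\tilde u')=(1-tu'\tilde u)(1-tu\tilde u')>0 .\qquad∎$$

Differentiating the blocks of Lemma 1 makes the constant explicit:
$$c_0=\frac12\log D_\alpha-\frac14\log(1-\lambda)-\frac{\alpha(w\tilde\chi+\chi\tilde w+2g\tilde g)+\frac12\alpha^2A_1\chi\tilde g^2}{2(1-\lambda)}+\frac{\alpha A_1}8(\Theta-\tilde A_0).$$
The rational term arises because two eigenvalues merge as $k\to1$. Such a term also appears in [9]. Two eigenvalues merge in the limit taken in [1, Sec. III-B] as well, although the formula displayed there keeps only the logarithms.

For additive Gaussian noise, the $\tilde m_j$ are scaled Hermite polynomials, and the seven entries of $\alpha H$ are $\beta(0,2,0,2,1,1,2)$. Moreover,
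$$2u+2B-\tfrac12A=\chi-\tfrac12\mathbb E\kappa_4,\qquad w-2g+\tfrac12A_1=\tfrac12(\mathbb E\kappa_4+3\chi-e^2).$$
These give the first three terms of (2). As a check, substituting Gaussian inputs yields $\frac14\log(1-\lambda)$, in agreement with random matrix theory [8].

### C. Proof

Consider the model with $m\le M$ rows, $\sigma=\tau=1$, and a common bounded SNR $s$. Let $\mathcal I(m,s)$ be its mutual information, $\imath_{m,s}$ its information density, and $e(m,s)=\frac2N\partial_s\mathcal I$ its minimum mean-square error per coordinate. We follow the path
$$s(m)=(M-m)\tilde q/N,$$
which leads from $\mathcal I(0,\gamma)=NI_{\rm in}(\gamma)$ to $\mathcal I(M,0)=I_N$. Write $t=m/N$.

**Lemma 6.** $\imath_{m,s}=\mathcal I(m,s)+O_\prec(N^{3/4})$.

*Proof.* Given $X=x$, the $m+N$ observations are independent. Deleting a row changes $\imath$ by $\xi$, which has a bounded conditional exponential moment. The same is true for a side observation. With $f(x)=\mathbb E[\imath\,|X=x]$, the Doob martingale therefore gives, for small $|\theta|$,
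$$\log\mathbb E[\exp\{\theta(\imath-f(x))\}\,|\,X=x]\le CN\theta^2 .$$

By (C2), the divergence between the laws of the data under $x'$ and $x$ is $D\le C\|x-x'\|^2$. The information densities at $x'$ and $x$ differ by the log-likelihood ratio of these laws. The Donsker–Varadhan inequality thus yields
$$f(x')-f(x)\le D+D/\theta+CN\theta .$$
The function $f$ is symmetric and $O(N)$. Two independent copies of $X$, after sorting their coordinates, satisfy $\|X-X'\|^2\prec\sqrt N$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Take $\theta=N^{-1/4}$. ∎

An *estimator* is a possibly randomized function $\hat x$ of the data, with bounded coordinates. Its *error* is $\|X-\hat x\|^2/N$. Put $h=N^{-1/8}$.

**Lemma 7 (Strong converse and achievability).** *In the model $(m,s)$:*

1. *Every estimator has error at least $e(m,s+h)-O_\prec(h)$.*
2. *If $s\ge h$, some estimator has error at most $e(m,s-h)+O_\prec(h)$.*
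3. *Let $N^{-1/2}\le\delta\le C$. If every estimator has error at least $e'-O_\prec(\delta^2)$, and some estimator has error at most $e'+O_\prec(\delta^2)$, then $x^1\cdot x^2/N=\rho-e'+O_\prec(\delta)$.*

*Proof.* Realize the side channel as the process $uX+B_u$, $u\le s$, with $B$ a Brownian motion.

1. Let $r$ be the conditional density of its increment over $[s,s+h]$ given the data, and let $r_x$ be the density of $\mathcal N(hx,hI)$. Since $\mathbb E[r_{\hat x}/r]=1$, outside a negligible event
$$\imath_{m,s+h}-\imath_{m,s}=\log\frac{r_X}r\le\log\frac{r_X}{r_{\hat x}}+\sqrt N=\frac h2\|X-\hat x\|^2+O_\prec(\sqrt N).$$
By Lemma 6, the left side is at least $\frac{Nh}2e(m,s+h)-O_\prec(N^{3/4})$.

2. Let $\bar x_u$ be the posterior mean at time $u$. Girsanov's formula gives the pointwise identity [16]
$$\imath_{m,s}-\imath_{m,s-h}=\frac12\int_{s-h}^s\|X-\bar x_u\|^2du+\int_{s-h}^s(X-\bar x_u)\cdot dB_u .$$
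The last term is $O_\prec(\sqrt N)$. Take $\hat x=h^{-1}\int_{s-h}^s\bar x_u\,du$, and use convexity and Lemma 6.

3. Let $\hat x$ be the good estimator. Apply the lower bound to the two estimators $\hat x\pm\delta(x^2-\hat x)$. This gives $(x^1-\hat x)\cdot(x^2-\hat x)\prec N\delta$. By exchangeability, $\|x^1-x^2\|^2/N=2e'+O_\prec(\delta)$. Finally, $\|x^a\|^2/N=\rho+O_\prec(N^{-1/2})$. ∎

**Lemma 8 (Rough concentration).** *There is $\epsilon_0>0$ such that $\Delta_{ab}\prec N^{-\epsilon_0}$ in all the models $(m,s(m))$.*

*Proof.* We first prove the replica formula with a polynomial rate, following [12].

For $s\ge h$, put $d(m,s)=h+e(m,s-h)-e(m,s+h)$. Add an interpolating row whose parameter $e$ equals $e(m,s)$. Lemmas 7 and 3 give $\Delta\prec\sqrt d$ for all values of its $\sigma$. By (5) with $n=1$,
$$\mathcal I(m+1,s)-\mathcal I(m,s)=I_{\rm out}(e(m,s))+O_\prec\big(\sqrt{d(m,s)}\big).$$

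Now fix $s\ge0$ and choose $u_m$ uniformly in $[s+h,s+h+\sqrt h]$. For $j<m$, define
$$e_j=e(j,u_{j+1}),\qquad u_j=u_{j+1}+2r_j/N .$$
Here either $r_j$ is a constant $r$ in the range $\mathcal R$ of $I'_{\rm out}$, or $r_j=I'_{\rm out}(e_j)$. In both cases $r_j$ is nondecreasing in $u_{j+1}$, so every $u_j$ has density at most $h^{-1/2}$. Hence $\mathbb E\,d(j,u_{j+1})\le C\sqrt h$. Telescoping gives
$$\mathcal I(m,s)=\mathbb E\Big[NI_{\rm in}(u_0)+\sum_{j<m}\big(I_{\rm out}(e_j)-r_je_j\big)\Big]+O_\prec(Nh^{1/4}).$$

Let $I^*(r)=\max_{e'}\{I_{\rm out}(e')-re'\}$, a convex function. The constant choice of $r_j$ gives an upper bound on $\mathcal I$. The other choice and Jensen's inequality give the matching lower bound. With $\eta=N^{-1/70}$,
$$\mathcal I(m,s)/N=\min_{r\in\mathcal R}\{I_{\rm in}(s+2tr)+tI^*(r)\}+O(\eta^2).$$

Put $r_*=\tilde q/2$, $b=s-s(m)$ and $\bar r=(tr+(\alpha-t)r_*)/\alpha$. Since the load is regular, $\phi$ grows quadratically away from its minimizer. Together with the convexity of $I^*$, this gives, for some $c_1>0$,
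$$\begin{aligned}I_{\rm in}(s+2tr)+tI^*(r)+(\alpha-t)I^*(r_*)&\ge I_{\rm in}(b+2\alpha\bar r)+\alpha I^*(\bar r)\\&\ge F+c_1(\bar r-r_*)^2+\tfrac12be-C|b||\bar r-r_*|-Cb^2 .\end{aligned}$$
Taking $r=r_*$ gives the opposite bound. Thus, for $|b|\le C\eta$, the function $s\mapsto\mathcal I(m,s)/N$ is affine with slope $e/2$ up to $O(\eta^2)$. By concavity, difference quotients with step $\eta^{3/2}$ give, in this range,
$$e(m,s)\ge e-C\sqrt\eta,\qquad\text{and}\qquad e(m,s)\le e+C\sqrt\eta\ \text{ if }s\ge\eta^{3/2}.\tag{8}$$
If $s(m)\ge\eta$, the lemma follows from (8) and Lemma 7.

Suppose $s(m)<\eta$. The lower bound on all estimators still holds, so it suffices to construct one with error at most $e+C\eta^{1/4}$. Set aside $\lceil\eta N\rceil$ rows. By (8) and Lemma 7, the remaining rows and a side channel of SNR $s'=2\eta^{3/2}$ would give error at most $e+C\sqrt\eta$. Outside a negligible set of inputs and rows, this succeeds with conditional probability at least $1/2$.

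Replace that side channel by pure Brownian noise. Given $X$, the density of the true side channel with respect to Wiener measure has second moment $\exp(s'\|X\|^2)$. By Cauchy–Schwarz, the success probability is still at least $\frac14\exp(-CNs')$. A list of $\lceil\exp(2CNs')\rceil$ independent trials therefore contains a success, outside a negligible event.

By (C3), there is a bounded function $\psi$ such that $a(\rho)\ne0$, where $a(v)=\mathbb E[\psi(Y)z]/v$ for $z\sim\mathcal N(0,v)$. For each $\hat x$ in the list, average $\psi(Y_\mu)\sum_iS_{\mu i}\hat x_i/\sqrt N$ over the rows set aside. The terms are conditionally i.i.d. and sub-Gaussian, with mean $a(\|X\|^2/N)\,\hat x\cdot X/N$. A union bound lets us estimate every $\hat x\cdot X/N$ within $C\sqrt{s'/\eta}=O(\eta^{1/4})$. Select the member of the list with the smallest estimated error. ∎

Let $\mathcal M_n$ be the class of models with $m\le M$ rows, at most $n$ of the parameters $\sigma_\mu,\tau_i$ different from one, and $s_i=\gamma-\tau_it\tilde q$. By Lemmas 8 and 3, $\Delta\prec N^{-\epsilon_0}$ in every fixed class.

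Fix a bounded function $\varphi$ of finitely many replicas of one input. Let $\psi,\psi_l$ range over $\varphi$ and the products $x^ax^b$. With $\mathbb E$ and $\operatorname{Cov}$ taken in the input channel, put
$$\bar\psi=\frac1N\sum_i\psi(x_i^1,x_i^2,\dots)-\mathbb E\psi,\qquad u^\psi_{ab}=\operatorname{Cov}(\psi,x^ax^b),$$
$$\Sigma_t(\psi,\psi')=\operatorname{Cov}(\psi,\psi')+\frac t2\sum_{a,b}u^\psi_{ab}\big(H(1-tUH)^{-1}u^{\psi'}\big)_{ab}.\tag{9}$$
By Lemmas 1 and 5, the inverse exists and is uniformly bounded. For $\psi=x^ax^b$ we have $\bar\psi=\Delta_{ab}$, and on such products $\Sigma_t$ is the kernel $(1-tUH)^{-1}U$.

**Lemma 9 (Cavity equations).** *In every $\mathcal M_n$ we have $\bar\psi\prec N^{-1/2}$. Let $r\ge2$ and $f=\bar\psi_1\cdots\bar\psi_{r-1}$, and let $f_l$ omit the $l$th factor. Then*
$$\nu(\bar\psi f)=\frac1N\sum_l\Sigma_t(\psi,\psi_l)\,\nu(f_l)+O_\prec(N^{-(r+1)/2}).$$

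*Proof.* Suppose that $\Delta\prec\delta$ in all classes, where $\delta\ge N^{-1/2}$. Define
$$\Pi_{cd}=\frac1N\sum_\mu(\sigma_\mu L^\mu_{cd}-\mathbb EL_{cd}),\qquad\mathbb EL_{cd}=\tilde q\,(1-\delta_{cd}).$$

*Step 1: $\Pi\prec\delta$.* Expand $\nu(\Pi_{cd}^{2j})$ over rows. Consider a term in which exactly $l$ rows with $\sigma_\mu=1$ occur once. Its expectation vanishes if any one of these rows is moved to $\sigma_\mu=0$. It is therefore the integral of a mixed derivative in these $l$ parameters, and is $O_\prec(\delta^l)$ by (4). There are $O(N^{j+l/2})$ such terms. Hence $\nu(\Pi_{cd}^{2j})\prec\delta^{2j}$.

*Step 2: removing one input.* Let $\Omega_n=N^{-1/2}+\sup\|\bar\psi\|_r$, with the supremum over $\psi$ and $\mathcal M_n$. Take $\nu\in\mathcal M_n$, and write $\simeq$ for equality up to $O_\prec(\delta^2\Omega_{n+2}^{r-1})$. All remainders below are bounded by Hölder's inequality.

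Choose $i$ with $\tau_i=1$, and put $\psi^\circ=\psi(x_i^1,x_i^2,\dots)-\mathbb E\psi$. Let $f^-$ be $f$ with each $\bar\psi_l$ replaced by $\bar\psi_l-\psi_l^\circ/N$, so that $f^-$ does not involve input $i$. By symmetry among the inputs with $\tau=1$,
$$\nu(\bar\psi f)\simeq\nu(\psi^\circ f^-)+\frac1N\sum_l\nu(\psi^\circ\psi_l^\circ f_l^-).$$

Vary $\tau_i$, with $s_i=\gamma-\tau_it\tilde q$. By Lemma 2, the first derivative inserts $\frac12\sum_{c,d}x_i^cx_i^d\Pi_{cd}$. The second inserts bounded multiples of
$$\Pi_{ab}\Pi_{cd}+N^{-2}\sum_\mu\sigma_\mu^2(L^\mu_{abcd}-L^\mu_{ab}L^\mu_{cd})\prec\delta^2 .$$
In the model $\nu_0$ with $\tau_i=0$, input $i$ is an independent copy of the input channel. Taylor's formula therefore gives
$$\nu(\bar\psi f)\simeq\frac12\sum_{c,d}u^\psi_{cd}\,\nu_0(\Pi_{cd}f^-)+\frac1N\sum_l\operatorname{Cov}(\psi,\psi_l)\,\nu(f_l).\tag{10}$$

*Step 3: removing one row.* Choose $\mu$ with $\sigma_\mu=1$. By symmetry, $\nu_0(\Pi_{cd}f^-)\simeq t\,\nu_0((L^\mu_{cd}-\mathbb EL_{cd})f^-)$. Expand around the model $\nu_{00}$ with $\tau_i=\sigma_\mu=0$, using (4). The constant term vanishes, and the second derivative contains two factors $\Delta^\tau$. Hence
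$$\nu_0(\Pi_{cd}f^-)\simeq\frac t2\sum_{a,b}H_{cd,ab}\,\nu_{00}(\Delta^\tau_{ab}f^-)\simeq\frac t2\sum_{a,b}H_{cd,ab}\,\nu(\Delta_{ab}f).\tag{11}$$
The last step holds because restoring $\sigma_\mu$ or $\tau_i$ inserts a further factor $\Delta^\tau$ or $\Pi$. If no row has $\sigma_\mu=1$, then $t$ and $\Pi$ are $O_\prec(1/N)$, and the two ends of (11) agree trivially.

*Step 4: closing the equations.* Substitute (11) into (10). Take $\psi=x^ax^b$ and apply $(1-tUH)^{-1}$ in the labels $a,b$. Substituting the result back for general $\psi$, we obtain
$$\nu(\bar\psi f)\simeq\frac1N\sum_l\Sigma_t(\psi,\psi_l)\,\nu(f_l).\tag{12}$$

Now take $r$ even and $f=\bar\psi^{r-1}$. With $\delta'=\delta^2+N^{-1/2}$, equation (12) gives
$$\Omega_n/\delta'\prec(\Omega_{n+2}/\delta')^{1-1/r}.$$
Every $\Omega_n$ is bounded, so iterating a fixed but arbitrarily large number of times gives $\Omega_n\prec\delta'$. As $r$ is arbitrary, $\bar\psi\prec\delta'$ in all classes. Starting from $N^{-\epsilon_0}$, finitely many repetitions reach $\delta=N^{-1/2}$. Then (12) is the assertion. ∎

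*Proof of Theorem 4.* For $1\le m\le M$, let $\nu\in\mathcal M_1$ have $m$ rows and $\sigma_m=0$. Let $J(\sigma)$ be the information added by the last row when $\sigma_m=\sigma$, and let $V(u)=\mathcal I(m-1,s(m)+u\tilde q/N)$. Then
$$\mathcal I(m,s(m))-\mathcal I(m-1,s(m-1))=J(1)-V(1)+V(0).$$

We have $\nu(\Delta_{11})=0$ and $\nu(\Delta_{11}^2)=A_1/N$. Since $\sum_{c\ne d}1=0$, Lemma 2 gives
$$J(0)=I_{\rm out}(e),\qquad J'(0)=-\tfrac12\tilde q\,\nu(\Delta_{12}),\qquad V'(0)=\tfrac12\tilde q\,(e-\nu(\Delta_{12})),$$
$$4J''(0)=\frac{\Theta A_1}N-\sum\nolimits'\mathbb EL_{abcd}\,\nu(\Delta_{ab}\Delta_{cd}),\qquad4V''(0)=-\sum\nolimits'\mathbb EL_{ab}\,\mathbb EL_{cd}\,\nu(\Delta_{ab}\Delta_{cd}).$$
Both third derivatives contain three factors $\Delta$. By Lemmas 9 and 3, they are $O_\prec(N^{-3/2})$ on $[0,1]$.

The terms in $\nu(\Delta_{12})$ cancel. By Lemma 9 with $r=2$, the increment is
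$$I_{\rm out}(e)-\frac{\tilde qe}2+\frac1N\Big[\frac{\Theta A_1}8-\frac12\partial_k\operatorname{tr}_k(H\Sigma_t)\Big|_{k=1}\Big]+O_\prec(N^{-3/2}).$$

Here the entries of $\Sigma_t=(1-tUH)^{-1}U$ are frozen at $k=1$. Letting them vary with $k$ does not change the derivative, because $\operatorname{tr}_1(HK)=\frac14H_{11,11}K_{11,11}=0$ for every kernel $K$. Once they vary, Lemma 1 gives
$$\operatorname{tr}_k(H\Sigma_t)=-\partial_t\log\det\nolimits_k(1-tUH).$$
Sum over $m$, replace the Riemann sum by its integral over $[0,\alpha]$, and add $NI_{\rm in}(\gamma)$. ∎

### D. Fluctuation of the joint empirical distribution

The next theorem is a rigorous counterpart, for these channels, of the central limit theorem derived by the replica method in [1, Sec. III-D].

**Theorem 10 (Central limit theorem).** *Under the assumptions of Theorem 4, let $x^1=X$, and let $x^2,\dots,x^n$ be independent posterior samples. For every bounded measurable $\varphi$,*
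$$\frac1{\sqrt N}\sum_{i=1}^N\big(\varphi(x_i^1,\dots,x_i^n)-\mathbb E\varphi\big)$$
*converges weakly to a centered Gaussian distribution. Its variance is $\Sigma_\alpha(\varphi,\varphi)$ from (9), evaluated at the limiting load.*

*Proof.* For $m=M$, Lemma 9 gives the Gaussian recursion for the moments of order at least two. Steps 2–4 with $f=1$ give $\nu(\bar\varphi)\prec1/N$. Hence all moments converge. ∎

## IV. Non-Gaussian Matrices

The leading term $F$ does not depend on the law of the entries of $S$. The constant term does, through the fourth cumulant $\kappa=\mathbb ES_{11}^4-3$. Define
$$\begin{aligned}\Xi&=\sum\nolimits'\mathbb E[x^ax^bx^cx^d]\,\mathbb EL_{abcd}\\&=4\,\mathbb E[m_3m_1]\,\mathbb E[\tilde m_3\tilde m_1]+3\,\mathbb E[m_2^2]\,\mathbb E[\tilde m_2^2]-6\,\mathbb E[m_2m_1^2]\,\mathbb E[\tilde m_2\tilde m_1^2]+2\,\mathbb E[m_1^4]\,\mathbb E[\tilde m_1^4].\end{aligned}$$

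**Theorem 11 (Central approximation for general matrices).** *In Theorem 4, let the entries of $S$ instead be i.i.d., with all moments finite, $\mathbb ES_{11}=\mathbb ES_{11}^3=0$ and $\mathbb ES_{11}^2=1$. Then, for every $\epsilon>0$,*
$$I_N=NF+c_0+\frac{\kappa\alpha}{24}\big(\Theta\,\mathbb EX_1^4-\Xi\big)+O(N^{-1/2+\epsilon}).$$
*Theorem 10 holds unchanged.*

For additive Gaussian noise, $\Theta=0$ and $\alpha\Xi=6\lambda$, which completes (2). In particular, at a regular load, binary signatures carry $\lambda/2+o(1)$ nats more than Gaussian signatures.

*Proof.* Let $\nu_u$ be the model with matrix $\sqrt u\,S+\sqrt{1-u}\,S'$, where $S'$ is an independent Gaussian matrix. Let $k_j$ be the cumulants of $S_{11}$. For a smooth function $g$ of the matrix, the cumulant expansion [17] gives
$$\frac d{du}\mathbb Eg=\sum_{\mu,i}\sum_{j=4}^{j_0}\frac{k_ju^{j/2-1}}{2(j-1)!}\,\mathbb E\,\partial_{\mu i}^jg+\text{remainder},\tag{13}$$
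where the Taylor remainder involves only the derivatives $\partial_{\mu i}^{j_0+1}g$.

We take $g$ to be the mutual information given the matrix, or the conditional expectation of $fL_T^\mu$ or $G_4$, where $f$ is a bounded function of finitely many $x^a$. When $L_T^\mu$ or $G_4$ is present, we vary only row $\mu$. By Lemma 2,
$$|\partial_{\mu i}^jg|\le C_jN^{-j/2}\big(1+\|\text{row }\mu\|^2\big).$$
Thus the remainder is $O(N^{-D})$ for large $j_0$. After averaging over the matrix, the bound improves to $C_jN^{-j/2}$.

First let $f$ be the indicator of an event $\mathcal E$. By exchangeability, (C1) and the conditional independence of the rows, $N^{-1}\sum_\mu|L_T^\mu|\le C_T$ outside a negligible event. Hence (13) gives
$$|\partial_u\nu_u(\mathcal E)|\le C\nu_u(\mathcal E)+O(N^{-D}).$$
By Gronwall's inequality and Lemma 9, $\bar\psi\prec N^{-1/2}$ for all $u$. The same holds if one row is kept Gaussian.

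Next we claim that, for bounded $f$,
$$\nu_u(fL^\mu_T)=\nu_u(f)\,\mathbb EL_T+O_\prec(N^{-1/2}),\qquad\nu_u(G_4)=\Theta+O_\prec(N^{-1/2}).\tag{14}$$
By (13), making row $\mu$ Gaussian changes each expectation by $O(1/N)$. By Lemmas 2 and 3, then moving $\sigma_\mu$ to zero changes it by $O_\prec(N^{-1/2})$. At $\sigma_\mu=0$, both identities are exact.

In (13), the terms with $j\ge5$ sum to $O(N^{-1/2})$. In the term $j=4$, the average of $x_i^ax_i^bx_i^cx_i^d$ over $i$ equals $\mathbb E[x^ax^bx^cx^d]+O_\prec(N^{-1/2})$. Lemma 2 and (14) now give
$$\partial_uI_N=\frac{\kappa u\alpha}{12}\big(\Theta\,\mathbb EX_1^4-\Xi\big)+O_\prec(N^{-1/2}),$$
$$\partial_u\nu_u(f)=\frac{\kappa u\alpha}{12}\,\nu_u(f)\sum_{a,b,c,d}\mathbb E[x^ax^bx^cx^d]\,\mathbb EL_{abcd}+O_\prec(N^{-1/2}).$$
Integrating the first equation proves the expansion. The sum in the second equals $\mathbb EX_1^4\,\mathbb EL_{1111}=0$. Taking $f=\exp(\mathrm i\theta\sqrt N\,\bar\varphi)$ transfers Theorem 10. ∎

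## References

[1] R. Mori and T. Tanaka, "Central approximation in statistical physics and information theory," *Proc. IEEE Int. Symp. Inf. Theory*, 2012.

[2] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[3] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] S. B. Korada and N. Macris, "Tight bounds on the capacity of binary input random CDMA systems," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

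[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, vol. 116, 2019.

[8] Z. D. Bai and J. W. Silverstein, "CLT for linear spectral statistics of large-dimensional sample covariance matrices," *Ann. Probab.*, vol. 32, 2004.

[9] A. El Alaoui, F. Krzakala, and M. I. Jordan, "Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model," arXiv:1710.02903.

[10] M. Talagrand, *Mean Field Models for Spin Glasses*, vol. I. Springer, 2011.

[11] S. Kusuoka and S. Nakajima, "A quantitative replica-symmetric bound for Sherrington–Kirkpatrick model in the entire de Almeida–Thouless region," arXiv:2608.23413.

[12] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, vol. 174, 2019.

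[13] M. Celentano, Z. Fan, L. Lin, and S. Mei, "Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models," arXiv:2311.08442.

[14] J. R. L. de Almeida and D. J. Thouless, "Stability of the Sherrington–Kirkpatrick solution of a spin glass model," *J. Phys. A*, vol. 11, 1978.

[15] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[16] K. Venkat and T. Weissman, "Pointwise relations between information and estimation in Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[17] A. Lytova and L. Pastur, "Central limit theorem for linear eigenvalue statistics of random matrices with independent entries," *Ann. Probab.*, vol. 37, 2009.
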